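\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\e{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Small-gain margins for linear systems\\ that exchange their slow and fast variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two stable time-invariant linear systems of order at most $n$ are connected in feedback and take turns in being the fast one, with no state jumps. We ask how small the product of their $H_\infty$ norms must be to guarantee exponential stability for all small values of the singular perturbation parameter. Up to absolute constants, the threshold is $1/\log^2 n$ under a fixed positive dwell time, $1/n$ under arbitrary switching, and $1/n^2$ if the signs of the couplings may also switch arbitrarily. The main step concerns a signal norm of quadratic-variation type that is invariant under changes of time. We prove that the gain of a stable system of order $n$ in this norm is at most a constant times $\sqrt n$ times its $H_\infty$ norm.
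\end{abstract}

\section{Introduction}

Let two linear systems be coupled according to
\begin{equation}\label{sys}
\Sigma^\e:\ \left\{
\begin{aligned}
\e_1(t)\,\dot x_1&=A_1x_1+B_1C_2x_2,\\
\e_2(t)\,\dot x_2&=A_2x_2+B_2C_1x_1,
\end{aligned}\right.
\end{equation}
where $A_1,A_2$ are Hurwitz, $\e>0$ is small, and $(\e_1,\e_2)$ switches between $(1,\e)$ and $(\e,1)$. At each switch the slow subsystem becomes fast and the fast one becomes slow. Set $G_i(s)=C_i(sI-A_i)^{-1}B_i$ and call $\|G_1\|_\infty\|G_2\|_\infty$ the \emph{loop gain}. If no switch occurs, a loop gain smaller than one implies stability for every $\e$. This follows from the small-gain theorem \cite{Zames}, since a constant rescaling of time preserves the $H_\infty$ norm. We ask what is left of this statement when the roles are exchanged.

Systems whose slow variables depend on the mode were studied in \cite{Rejeb}, in connection with steel rolling. Haidar, Chitour, Daafouz, Mason and Sigalotti \cite{HCDMS} compare them with systems having a single time scale, extending the analysis made in \cite{CHMS} for a fixed splitting. System \eqref{sys} is their \emph{complementary case} with constant coefficients. They give a necessary condition for its stability in terms of the static loop gain $G_1(0)G_2(0)$. In its strict form, this condition is sufficient for two scalar subsystems under a dwell time, but not in higher dimension \cite[Section~7.1]{HCDMS}. Their sufficient condition without dwell time requires singular jump matrices \cite[Remark~2]{HCDMS}, so it does not apply to \eqref{sys}. Robustness to unknown but constant time scales is the subject of block $D$-stability (see, e.g., \cite{CSP}).

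A first answer can be assembled from classical facts. The supremum of a signal does not depend on the clock, as is well known in the theory of asynchronous iterations \cite{CM}. Hence $\Sigma^\e$ is stable if the product of the two peak-to-peak gains is smaller than one. The peak-to-peak gain of a system of order $n$ is at most $2n$ times its $H_\infty$ norm \cite{BD,GCP}, so a loop gain smaller than $1/(4n^2)$ suffices. We are not aware of a better general bound in the literature.

The purpose of this paper is to find the correct order. For subsystems of order at most $n$, the largest loop gain below which stability is guaranteed for small $\e$ is, up to absolute constants,
\[
\frac1{\log^2 n}\ \text{ with a dwell time},\qquad
\frac1n\ \text{ without dwell time},\qquad
\frac1{n^2}\ \text{ if the coupling signs switch too}.
\]
The second estimate is the main one. To prove it we measure signals in a \emph{jump norm}, a variant of the quadratic variation that comes from martingale and ergodic theory \cite{PX,Bourgain,MSZ}. Like the supremum, it does not depend on the clock. We show that the corresponding gain satisfies
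\begin{equation}\label{key}
\|G\|_J\le K\sqrt{\|G\|_\infty\,\|G\|_*}\le K\sqrt n\,\|G\|_\infty ,
\end{equation}
where $\|G\|_*$ is the sum of the Hankel singular values and $K$ is an absolute constant. Intuitively, a system of order $n$ can turn one step into $n$ oscillations, or $n$ oscillations into one peak of height $n$. The peak-to-peak bound charges the second effect to both subsystems, although one of them is needed to produce the oscillations. In the jump norm each effect costs $\sqrt n$. Inequality \eqref{key} also gives a stability criterion for networks in which each agent has its own varying time scale.

Section~\ref{sec:prob} defines the margins. Section~\ref{sec:main} introduces the auxiliary objects and states two theorems. After some estimates on a single subsystem in Section~\ref{sec:block}, the theorems are proved in Sections~\ref{sec:pf1} and~\ref{sec:pf2}. Section~\ref{sec:ex} gives an example in dimension three. The proof of one technical lemma is deferred to the Appendix.

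\subsection{Notation}

We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|\cdot\|$ for the induced matrix norm, and $\rho$ for the spectral radius. The relation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$. For $x>0$ we set $\langle x\rangle=\min(x,1/x)$.

A \emph{signal} is a bounded right-continuous vector function on $\R$ that vanishes near $-\infty$. Its supremum norm is $|u|_\infty$ and its jump at $r$ is $\Delta u(r)$. Its total variation is $\TV(u)$, or $\TV(u;I)$ on an interval $I$, and $\osc_I u$ is the diameter of $u(I)$. The mean of $u$ over $I$ is $u_I$. The signal \emph{stopped at time $r$} is $u^r(t)=u(\min(t,r))$.

A \emph{block} of order $n$ is a triple $(A,B,C)$ of real matrices with $A$ Hurwitz of size $n$. The numbers of inputs and outputs are arbitrary. We denote by $G$ its transfer function, by $g(t)=Ce^{tA}B$ its impulse response, and by $S(t)=\int_0^tg$ its step response. Both $g$ and $S$ are zero for $t<0$. We set
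\[
Gu=g*u,\qquad \|g\|_1=\int_0^\infty\|g(t)\|\,dt,\qquad \|G\|_\infty=\sup_{\re s\ge0}\|G(s)\|,
\]
the last quantity being the $L^2$ gain. The Hankel operator, with kernel $g(t+r)$ on $L^2(0,\infty)$, has rank at most $n$ and norm at most $\|G\|_\infty$. The sum $\|G\|_*$ of its singular values therefore satisfies $\|G\|_*\le n\|G\|_\infty$.

\section{Problem formulation}\label{sec:prob}

Consider two blocks $(A_i,B_i,C_i)$, $i=1,2$, with compatible input and output dimensions, and let $X=(x_1,x_2)$. That $A_1$ and $A_2$ are Hurwitz is the $D$-Hurwitz assumption of \cite{HCDMS}. Any matrix with two Hurwitz diagonal blocks can be written as the right-hand side of \eqref{sys}, by taking $C_i=I$.

For $\e\in(0,1]$ and $\tau\ge0$, we denote by $\Sigma^\e_\tau$ system \eqref{sys} with piecewise-constant switching laws having dwell time $\tau$. We denote by $\Sigma^\e_\pm$ the system obtained from $\Sigma^\e_0$ by replacing $B_i$ with $\delta_i(t)B_i$, where $\delta_1,\delta_2$ are arbitrary piecewise-constant functions with values in $\{-1,1\}$.

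Such a system is \emph{exponentially stable} (ES) if there are $c,\eta>0$ such that every trajectory satisfies $|X(t)|\le ce^{-\eta t}|X(0)|$ for $t\ge0$. It is \emph{exponentially unstable} (EU) if some trajectory satisfies $|X(t)|\ge ce^{\eta t}$ for $t\ge 0$, with $c,\eta>0$.

\begin{definition}
The \emph{margin} $\gamma_n(\tau)$ is the supremum of the numbers $\gamma\ge0$ with the following property: for each pair of blocks of order at most $n$ with loop gain smaller than $\gamma$, system $\Sigma^\e_\tau$ is ES for all sufficiently small $\e$. The margin $\gamma_n^\pm$ is defined in the same way with $\Sigma^\e_\pm$.
\end{definition}

\section{Auxiliary objects and statement of the main results}\label{sec:main}

\subsection{Slow dynamics}\label{sec:slow}

Let $\{i,j\}=\{1,2\}$. The reduced system $\bar\Sigma_\tau$ of \cite{HCDMS} takes here the following form. While block $i$ is slow, the state is $x_i$ and
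\[
\dot x_i=\bar A_ix_i,\qquad \bar A_i=A_i+B_iG_j(0)C_i.
\]
When the roles are exchanged, the state becomes $x_j=-A_j^{-1}B_jC_ix_i$.

\begin{lemma}[{\cite[item 1 of Theorems 1 and 2]{HCDMS}}]\label{lem:slow}
Let $\tau>0$. If $\bar\Sigma_\tau$ is ES, then so is $\Sigma^\e_\tau$ for all sufficiently small $\e$. The same holds with EU in place of ES.
\end{lemma}

\subsection{Transient dynamics}

A \emph{run} of block $i$ of duration $s$ is the linear map of $X$ obtained by freezing $x_j$ and following $\dot x_i=A_ix_i+B_iC_jx_j$ for time $s$. In the case of $\Sigma^\e_\pm$, the matrix $B_i$ may be multiplied by a piecewise-constant sign during the run. The next lemma is the part of \cite[item 3 of Theorem~1]{HCDMS} that we need.

\begin{lemma}\label{lem:fast}
If a finite product of runs has spectral radius larger than one, then $\Sigma^\e_0$ (respectively, $\Sigma^\e_\pm$) is EU for all sufficiently small $\e$.
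\end{lemma}

\begin{proof}
If block $i$ is fast during a time $\e s$, the transition matrix tends to the run of duration $s$ as $\e\to0$. Repeating the corresponding switching law periodically gives, for small $\e$, a monodromy matrix with spectral radius larger than one.
\end{proof}

\subsection{The jump gain}

For a signal $u$, define
\[
V_N(u)=\sup_{t_0\le\dots\le t_N}\sum_{k=1}^N|u(t_k)-u(t_{k-1})|,\qquad
|u|_J=\sup_{N\ge1}\frac{V_N(u)}{\sqrt N}.
\]
This is a normed version of the jump functional studied in \cite{PX,Bourgain,MSZ}. We have $|u|_\infty\le|u|_J\le\TV(u)$ and $|u^r|_J\le|u|_J$. Moreover, $|u\circ\theta|_J=|u|_J$ for every increasing homeomorphism $\theta$ of $\R$.

The \emph{jump gain} of a block is $\|G\|_J=\sup\{|Gu|_J:\ |u|_J\le1\}$. Testing on a step input, and using the triangle inequality with the translation invariance of $V_N$, we get
\begin{equation}\label{trivial}
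\|G(0)\|\le\|G\|_J\le\|g\|_1 .
\end{equation}

\subsection{Main results}

The first theorem applies to networks of the form
\begin{equation}\label{net}
\dot x_i=v_i(t)\Big(A_ix_i+\sum_{j=1}^qB_{ij}C_jx_j\Big),\qquad i=1,\dots,q,
\end{equation}
where each $A_i$ is Hurwitz and the \emph{rates} $v_i\ge1$ are locally integrable. Taking $v_i(t)\in\{1,1/\e\}$ covers every way of declaring agents slow or fast over time. We set $X=(x_1,\dots,x_q)$ and $G_{ij}(s)=C_i(sI-A_i)^{-1}B_{ij}$.

\begin{theorem}\label{thm:jump}
The following statements hold.
\begin{enumerate}
\item If the matrix $\Gamma=(\|G_{ij}\|_J)_{i,j}$ satisfies $\rho(\Gamma)<1$, then there exist $c,\eta>0$, independent of the rates, such that every solution of \eqref{net} satisfies $|X(t)|\le ce^{-\eta t}|X(0)|$ for $t\ge0$.
\item There is an absolute constant $K$ such that every block of order at most $n$ satisfies \eqref{key}.
\end{enumerate}
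\end{theorem}

The spectral radius is monotone on nonnegative matrices, so the two items combine as follows.

\begin{corollary}\label{cor}
If every $A_i$ has size at most $n$ and $\rho\big((\|G_{ij}\|_\infty)_{i,j}\big)<1/(K\sqrt n)$, then \eqref{net} is exponentially stable, uniformly with respect to the rates $v_i\ge1$.
\end{corollary}

The second theorem gives the three margins.

\begin{theorem}\label{thm:margins}
There are absolute constants $c_0,c_1>0$ such that, for every $n\ge2$,
\begin{enumerate}
\item $\displaystyle \frac{c_0}{\log^2n}\le\gamma_n(\tau)\le\frac{c_1}{\log^2n}$ for every $\tau>0$;
\item $\displaystyle \frac1{K^2n}\le\gamma_n(0)\le\frac1{2n-3}$;
\item $\displaystyle \frac1{(2n)^2}\le\gamma_n^\pm\le\frac1{(2n-1)^2}$.
\end{enumerate}
Each upper bound is obtained from single-input single-output blocks for which the system is EU for all sufficiently small $\e$.
\end{theorem}

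\begin{remark}
The threshold in Corollary~\ref{cor} does not depend on the number $q$ of agents. By item~2 of Theorem~\ref{thm:margins}, it cannot be raised above $(2n-3)^{-1/2}$, even for $q=2$. In particular, the order $\sqrt n$ in \eqref{key} is optimal. We do not optimize $K$, so the corollary improves on the peak-to-peak threshold $1/(2n)$ only for large $n$. By \eqref{trivial}, item~1 of Theorem~\ref{thm:jump} is never more conservative than the same test with the gains $\|g_{ij}\|_1$.
\end{remark}

\section{Estimates for a single block}\label{sec:block}

For $z$ in the open right half-plane $\mathbb C_+$, let $F_z(s)=\re z/(s+z)$. The impulse response $(\re z)e^{-zt}$ of this scalar filter has $L^1$ norm one. Integrals over $\mathbb C_+$ are taken with respect to area.

Item (i) of the next lemma is from \cite{GCP}. Item (ii) is a form of the decomposition of nuclear Hankel operators due to Coifman and Rochberg \cite{CR} and Peller \cite{Peller}. We include short proofs.

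\begin{lemma}\label{lem:block}
Every block has the following properties.
\begin{itemize}
\item[(i)] $\|g\|_1\le2\|G\|_*$.
\item[(ii)] There is a complex matrix function $w$ such that $\int_{\mathbb C_+}\|w\|\le6\|G\|_*$ and
$g(t)=\int_{\mathbb C_+}(\re z)e^{-zt}w(z)$ for $t>0$. Thus $G=\int_{\mathbb C_+}F_z\,w(z)$.
\item[(iii)] If $\|G\|_\infty\le1$ and $\|G\|_*\le\nu$, with $\nu\ge1$, then $\sup_t\|S(t)\|\lesssim\log(2\nu)$.
\end{itemize}
\end{lemma}

\begin{proof}
The singular value decomposition of the Hankel operator reads
\[
g(t+r)=\sum_k\sigma_k\,a_k(t)b_k(r)^T,\qquad t,r\ge0,
\]
where $a_k,b_k$ are continuous, have norm one in $L^2(0,\infty)$, and $\sum_k\sigma_k=\|G\|_*$. Taking $r=t$ and integrating gives (i).

Set $\hat a_k(z)=\int_0^\infty te^{-zt}a_k(t)\,dt$, and define $\hat b_k$ likewise. Then
\[
\Psi(z):=\int_0^\infty t^3e^{-zt}g(t)\,dt=6\sum_k\sigma_k\,\hat a_k(z)\hat b_k(z)^T .
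\]
Plancherel's theorem on vertical lines gives $\int_{\mathbb C_+}|\hat a_k|^2\re z=\int_{\mathbb C_+}|\hat b_k|^2\re z=\pi/2$. Hence $\int_{\mathbb C_+}\|\Psi\|\re z\le3\pi\|G\|_*$. By Fourier inversion,
\[
t^3e^{-\xi t}g(t)=\frac1{2\pi}\int_\R\Psi(\xi+\mathrm i\omega)e^{\mathrm i\omega t}\,d\omega .
\]
Multiplying by $4\xi^2e^{-\xi t}$ and integrating over $\xi>0$, we obtain (ii) with $w(z)=\frac2\pi(\re z)\Psi(\bar z)$.

For (iii), fix $t>0$ and let $m(h)$ be the mean of $S$ over $[t,t+h]$. The $L^2$ bound, applied to constant inputs on $[0,2t)$, gives $\|m(t)\|\le\sqrt2$. Applied to constant inputs on $[0,h)$, it gives
\[
\|m(2h)-m(h)\|=\frac1{2h}\Big\|\int_{t+h}^{t+2h}\big(S(r)-S(r-h)\big)\,dr\Big\|\le\frac12 .
\]
By (ii), $\|g(r)\|\le3\nu/r$, so that $\|S(t)-m(2^{-k}t)\|\le3\nu2^{-k}$. Therefore $\|S(t)\|\le\sqrt2+k/2+3\nu2^{-k}$, and we take $k=\lceil\log_2\nu\rceil$.
\end{proof}

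Let $\mathcal U_N$ be the set of step functions $u=\sum_{k=1}^Na_k\mathbf 1_{[r_{k-1},r_k)}$ with $r_0\le\dots\le r_N$ and $|a_k|\le1$. They satisfy $\TV(u)\le2N$. A \emph{dyadic interval} is an interval $Q=[a,a+h)$ with $h=|Q|\in2^{\mathbb Z}$ and $a\in h\mathbb Z$. We associate with it
\[
r_Q=a-h,\qquad Q^*=[a-h,a+h],\qquad \beta_Q(G,u)=\osc_Q(Gu^{r_Q}).
\]
Thus $\beta_Q$ measures how much the output still moves on $Q$ if the input is frozen a time $|Q|$ before $Q$ begins. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:free}
Let $\|G\|_\infty\le1$ and $\|G\|_*\le\nu$, with $\nu\ge1$. For every $u\in\mathcal U_N$,
\[
\sum_Q\beta_Q(G,u)^{5/2}\lesssim\nu N,
\]
where the sum is over the dyadic intervals of all lengths.
\end{lemma}

\section{Proof of Theorem~\ref{thm:jump}}\label{sec:pf1}

\subsection{Proof of item 1 of Theorem~\ref{thm:jump}}

In this proof, constants depend on the matrices but not on the rates. Let $\theta_i(t)=\int_0^tv_i$ be the clock of agent $i$. For $t<0$, set $\theta_i(t)=t$ and $X(t)=0$. In its own clock, agent $i$ is time-invariant. Hence the outputs $y_i=C_ix_i$ satisfy
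\begin{equation}\label{clock}
y_i\circ\theta_i^{-1}(s)=C_ie^{sA_i}x_i(0)+\sum_jG_{ij}(y_j\circ\theta_i^{-1})(s),\qquad s\ge0 .
\end{equation}
Fix $T>0$. By causality, $y_j$ can be replaced on the right by $y_j^T$ when $s\le\theta_i(T)$. The invariance of the jump norm then gives
\[
|y_i^T|_J\le c\,|X(0)|+\sum_j\|G_{ij}\|_J\,|y_j^T|_J .
\]
All these norms are finite, since $y_j^T$ has bounded variation. As $(I-\Gamma)^{-1}$ is nonnegative, they are bounded by a multiple of $|X(0)|$, uniformly in $T$. Using the analogue of \eqref{clock} for $x_i$, together with \eqref{trivial}, we find $c'$ such that
\begin{equation}\label{XJ}
|X|_\infty\le|X|_J\le c'|X(0)| .
\end{equation}

Write \eqref{net} as $\dot x_i=v_i(\Lambda X)_i$. The matrix $\Lambda$ is invertible. Indeed, $\Lambda X=0$ implies $y_i=\sum_jG_{ij}(0)y_j$. By \eqref{trivial} and $\rho(\Gamma)<1$, all $y_i$ then vanish, and so $X=0$.

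For an integer $N\ge1$, we have $\sum_{k=1}^N\osc_{[k-1,k]}X\le V_{2N}(X)$. By \eqref{XJ}, there is $k\le N$ such that $\omega:=\osc_{[k-1,k]}X\le c'\sqrt{2/N}\,|X(0)|$. Divide the identity
\[
x_i(k)-x_i(k-1)=\int_{k-1}^kv_i(t)(\Lambda X(t))_i\,dt
\]
by $\int_{k-1}^kv_i\ge1$. This yields $|(\Lambda X(k))_i|\le(1+\|\Lambda\|)\omega$ for each $i$, so that $|X(k)|\le c''N^{-1/2}|X(0)|$. Applying \eqref{XJ} from time $k$, we get $|X(N)|\le\frac12|X(0)|$ for some $N$ independent of the rates. Iterating this bound and using \eqref{XJ} between multiples of $N$ completes the proof.

\subsection{Proof of item 2 of Theorem~\ref{thm:jump}}

We may assume that $\|G\|_\infty=1$. Set $\nu=2\|G\|_*$. By Lemma~\ref{lem:block}(i), $\nu\ge\|g\|_1\ge1$. We have to show that $\|G\|_J\lesssim\sqrt\nu$, and we begin with step inputs.

\begin{proposition}\label{prop:step}
The quantity $W(N,M)=\sup_{u\in\mathcal U_N}V_M(Gu)$ satisfies
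\[
W(N,M)\lesssim M+M^{3/5}(\nu N)^{2/5}+N\log(2\nu).
\]
\end{proposition}

\begin{proof}
Fix $u\in\mathcal U_N$ and $E=\{t_0<\dots<t_M\}$. After a translation, $E$ is contained in a dyadic interval $Q_0$. Write $y=Gu$ and $\beta_Q=\beta_Q(G,u)$.

\emph{Comparison of means.} The input $u-u^{r_Q}$ vanishes before $r_Q$ and is bounded by $2$. By causality, its output has $L^2$ norm at most $2\sqrt{2|Q|}$ on $Q$. Therefore
\[
\frac1{|Q|}\int_Q|y(r)-Gu^{r_Q}(t)|\,dr\le3+\beta_Q\qquad\text{for every }t\in Q.
\]
It follows that
\begin{equation}\label{short}
|y_{Q'}-y_Q|\le3+\beta_Q\qquad\text{if $Q'$ is a half of $Q$.}
\end{equation}
For an arbitrary dyadic $Q'\subset Q$, choose $t\in Q'$ and use $Gu^r(t)=\sum_{r'\le r}S(t-r')\Delta u(r')$. By Lemma~\ref{lem:block}(iii),
\begin{equation}\label{long}
|y_{Q'}-y_Q|\lesssim1+\beta_Q+\beta_{Q'}+\log(2\nu)\,\TV\big(u;(r_Q,r_{Q'}]\big).
\end{equation}

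\emph{A tree with few marked vertices.} Let $\delta\in2^{\mathbb Z}$ be smaller than all the gaps $h_l=t_l-t_{l-1}$. The dyadic subintervals of $Q_0$ that meet $E$ and have length at least $\delta$ form a tree. Its leaves are the intervals $L_l\ni t_l$ of length $\delta$. We \emph{mark} a vertex $Q$ if it has two children, or if the diameter of $E\cap Q^*$ exceeds $|Q|/4$.

There are $M$ marked vertices of the first kind. For one of the second kind, the sum of $h_l/|Q|$ over the intervals $[t_{l-1},t_l]\subset Q^*$ exceeds $1/4$. A given $[t_{l-1},t_l]$ lies in $Q^*$ for at most two $Q$ of each length, and only when $|Q|\ge h_l/2$. So there are at most $32M$ vertices of the second kind.

Call \emph{nodes} the root, the leaves, the marked vertices and their children. There are $O(M)$ nodes, and every other vertex has exactly one child. The nodes cut the tree into $O(M)$ descending paths, which we call \emph{segments}. Each node is an end of at most three segments. The path from $L_{l-1}$ to $L_l$ is a union of segments. Since the points of $E$ in an interval are consecutive, a segment belongs to at most two of these paths. Thus
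\begin{equation}\label{tree}
\sum_{l=1}^M|y_{L_l}-y_{L_{l-1}}|\le2\sum_{\text{segments }Q\to Q'}|y_{Q'}-y_Q| .
\end{equation}

\emph{Summation over the segments.} A segment starting at a marked vertex is a single edge, and we apply \eqref{short} to it. To the other segments we apply \eqref{long}. For these, $(r_Q,r_{Q'}]$ is the union of the intervals $(r_R,r_{R'}]$ over the edges $R\to R'$ of the segment, and each such $R$ is unmarked.

We claim that a point $x$ lies in at most $12$ of the intervals $(r_R,r_{R'}]$ with $R$ unmarked. Indeed, if it lies in one of them, take $t\in E\cap R'$. Then $|R|/2\le t-x\le2|R|$. Every point of $E\cap[x,t]$ lies in $R^*$, and so is within $|R|/4$ of $t$. Hence the distance from $x$ to $E\cap[x,\infty)$ is between $|R|/4$ and $2|R|$. This leaves at most four values for $|R|$. For each of them, the condition $x\in R^*$ leaves at most three positions. The claim follows.

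The right-hand side of \eqref{tree} is therefore at most a constant times
\[
M+\sum_{\text{nodes }Q}\beta_Q+N\log(2\nu).
\]
By H\"older's inequality and Lemma~\ref{lem:free}, the middle sum is $\lesssim M^{3/5}(\nu N)^{2/5}$. Since $y$ is continuous, we conclude by letting $\delta\to0$.
\end{proof}

If $N\le M\le\nu N$, the middle term in Proposition~\ref{prop:step} dominates the other two, up to a constant. If $M\ge\nu N$, we use instead $V_M(Gu)\le\|g\|_1\TV(u)\le2\nu N$. In both cases
\begin{equation}\label{half}
W(N,M)\lesssim\sqrt{\nu NM}\,\Big\langle\frac M{\nu N}\Big\rangle^{1/10},\qquad N\le M .
\end{equation}
To treat $N>M$, observe that $W(N,M)$ is the supremum of
\[
\sum_{k=1}^N\sum_{l=1}^Mb_l^T\big[S(t_l-r_{k-1})-S(t_l-r_k)-S(t_{l-1}-r_{k-1})+S(t_{l-1}-r_k)\big]a_k
\]
over nondecreasing sequences $(r_k)$, $(t_l)$ and vectors with $|a_k|,|b_l|\le1$. Reversing time and transposing exchanges the roles of the two sequences. Hence $W(N,M)$ for $G$ equals $W(M,N)$ for $G^T$. The latter block has the same norms $\|\cdot\|_\infty$ and $\|\cdot\|_*$, so \eqref{half} gives, for all $N,M$,
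\begin{equation}\label{full}
W(N,M)\lesssim\sqrt{\nu NM}\,\Big(\Big\langle\frac N{M/\nu}\Big\rangle^{1/10}+\Big\langle\frac N{\nu M}\Big\rangle^{1/10}\Big).
\end{equation}

Now let $|u|_J\le1$. We approximate $u$ by the usual stopping-time construction (see \cite[proof of Lemma~2.7]{MSZ}). Choose $r_0$ such that $u=0$ on $(-\infty,r_0]$. For $j\ge0$, put
\[
r_{k+1}=\inf\{t>r_k:\ |u(t)-u(r_k)|>2^{-j}\}.
\]
If $r_N$ is finite, right-continuity gives $N2^{-j}\le V_N(u)\le\sqrt N$, that is, $N\le4^j$. Let $u_j$ be zero before $r_0$ and equal to $u(r_k)$ on $[r_k,r_{k+1})$. Then $|u-u_j|_\infty\le2^{-j}$ and $u_0=0$. So $u=\sum_{j\ge1}(u_j-u_{j-1})$ uniformly, and the $j$th term is bounded by $3\cdot2^{-j}$ and has at most $2\cdot4^j$ jumps. By causality, it can be set to zero after the last time at which the output is evaluated. Consequently
\[
V_M(Gu)\le\sum_{j\ge1}3\cdot2^{-j}\,W(2\cdot4^j,M)\lesssim\sqrt{\nu M},
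\]
where we used \eqref{full} and the fact that $\sum_{j\in\mathbb Z}\langle4^jx\rangle^{1/10}\lesssim1$ for every $x>0$. This proves the first inequality in \eqref{key}. The second one follows from $\|G\|_*\le n\|G\|_\infty$.

\section{Proof of Theorem~\ref{thm:margins}}\label{sec:pf2}

Throughout this section, $\gamma$ denotes the loop gain and $\{i,j\}=\{1,2\}$.

\subsection{Proof of item 1 of Theorem~\ref{thm:margins}}

Set $H_i(t)=-C_ie^{t\bar A_i}A_i^{-1}B_i$. In $\bar\Sigma_\tau$, suppose that block $i$ becomes slow and stays so for a time $t$. Then $H_i(t)$ maps the output of block $j$ at the start of this phase to the output of block $i$ at its end. Since $\bar A_iA_i^{-1}B_i=B_i(I-G_j(0)G_i(0))$, we have
\begin{equation}\label{H}
H_i(t)=G_i(0)-\bar S_i(t)\big(I-G_j(0)G_i(0)\big),\qquad \bar S_i(t)=\int_0^tC_ie^{r\bar A_i}B_i\,dr .
\end{equation}

\emph{Lower bound.} Assume that $\gamma\le1/2$. The identity
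\[
\det(sI-\bar A_i)=\det(sI-A_i)\det\big(I-G_i(s)G_j(0)\big)
\]
shows that $\bar A_i$ is Hurwitz. The block $(\bar A_i,B_i,C_i)$ has transfer function $(I-G_iG_j(0))^{-1}G_i$, whose $H_\infty$ norm is at most $2\|G_i\|_\infty$. By \eqref{H} and Lemma~\ref{lem:block}(iii), $\sup_t\|H_i(t)\|\lesssim\|G_i\|_\infty\log n$.

If $\gamma<c_0/\log^2n$ with $c_0$ small enough, the product of these two suprema is smaller than one. As $H_i$ decays exponentially, there is $\eta>0$ such that both $\bar A_i+\eta I$ are Hurwitz and
\[
\sup_{t\ge0}e^{\eta t}\|H_1(t)\|\cdot\sup_{t\ge0}e^{\eta t}\|H_2(t)\|\le1 .
\]
Apart from the first and last phases, the flow of $\bar\Sigma_\tau$ is an alternating product of values of $H_1$ and $H_2$. It is therefore $O(e^{-\eta t})$, uniformly in the switching law. Lemma~\ref{lem:slow} gives the lower bound.

\emph{Upper bound.} Let $m=\lfloor(n-1)/2\rfloor$ be large, and consider Fej\'er's polynomial
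\[
P(\zeta)=\sum_{k=1}^m\frac{\zeta^{m+1-k}-\zeta^{m+1+k}}k .
\]
The partial sums of $\sum_k\sin(k\theta)/k$ are uniformly bounded \cite{Zygmund}, so $|P|\lesssim1$ on the unit disc. Take $G_1(s)=G_2(s)=\kappa P(1/(1+\tau s))$ with $\kappa>0$. This is a block of order $2m+1\le n$, with $\|G_i\|_\infty\lesssim\kappa$ and $G_i(0)=0$. Thus $\bar A_i=A_i$ and $H_i=-S$.

Let $Z$ be a Poisson variable with mean $m$. At time $m\tau$, the step response of $(1+\tau s)^{-k}$ equals $\mathbb P(Z\ge k)$. Hence $S(m\tau)=\kappa\,\mathbb E[s_Z]$, where $s_l$ is the sum of the coefficients of $P$ of degree at most $l$. One has $s_l\ge\sum_{|l-m|<k\le m}1/k\ge0$. By Chebyshev's inequality, $|Z-m|\le2\sqrt m$ with probability at least $3/4$. So, for $m$ larger than an absolute constant,
\[
S(m\tau)\ge\frac{3\kappa}4\log\frac{m+1}{2\sqrt m+1}\ge\frac\kappa4\log m .
\]
Choose $\kappa=5/\log m$ and exchange the roles at intervals $m\tau$. The monodromy matrix of $\bar\Sigma_\tau$ has the eigenvalue $S(m\tau)^2>1$, while $\gamma\lesssim1/\log^2n$. Lemma~\ref{lem:slow} gives the upper bound for large $n$.

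For the remaining $n$, it suffices to note that $\gamma_n(\tau)\le1$. Indeed, $G_1=G_2=\kappa/(1+s)$ with $\kappa>1$ gives $\bar A_i=\kappa^2-1>0$.

\subsection{Proof of item 2 of Theorem~\ref{thm:margins}}\label{sec:ladder}

\emph{Lower bound.} System $\Sigma^\e_0$ has the form \eqref{net} with $q=2$ and $B_{11}=B_{22}=0$. Its matrix of $H_\infty$ norms has spectral radius $\sqrt\gamma$. By Corollary~\ref{cor}, it is ES for every $\e\in(0,1]$ if $\gamma<1/(K^2n)$.

\emph{Upper bound.} Given $\kappa>0$, $a>1$ and $p_1,\dots,p_n\in[-1,1]$, with $p_0=0$, consider the block
\begin{equation}\label{ladder}
\dot\xi_l=a^{-l}(u-\xi_l),\quad l=1,\dots,n,\qquad y=\kappa\sum_{l=1}^n(p_l-p_{l-1})\xi_l .
\end{equation}
We first show that
\begin{equation}\label{ladderH}
\|G\|_\infty\le\kappa(1+2na^{-1/2}).
\end{equation}
Fix $\omega\in\R$ and put $\zeta_l=1/(1+\mathrm i\omega a^l)$. There is $k\in\{1,\dots,n\}$ such that $|\zeta_l-1|\le a^{-1/2}$ for $l<k$ and $|\zeta_l|\le a^{-1/2}$ for $l>k$. Hence $G(\mathrm i\omega)/\kappa$ is within $2na^{-1/2}$ of $p_{k-1}+(p_k-p_{k-1})\zeta_k$. Since $|\zeta_k-\frac12|=\frac12$, this number has modulus at most $\max(|p_{k-1}|,|p_k|)\le1$. This proves \eqref{ladderH}.

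As $a\to\infty$, a run of \eqref{ladder} of duration $a^{k+1/2}$ tends to the map that sets $\xi_1,\dots,\xi_k$ equal to the input and leaves the other coordinates unchanged. We call this map a \emph{sweep to level $k$}.

Take both blocks of the form \eqref{ladder}, with $p_n=0$. For $1\le l<n$, let $p_l=(-1)^l$ in block~1 and $p_l=(-1)^{n-l}$ in block~2. Start from $x_1=(-1,\dots,-1)$ and $x_2=0$. For $k=1,\dots,n-1$, sweep block~1 to level $k$ and then block~2 to level $n-k$. Let $y_k$ and $u_k$ be the outputs of blocks~1 and~2 after step $k$, with $y_0=u_0=0$.

After the first sweep of step $k$, the first $k$ coordinates of $x_1$ equal $u_{k-1}$ and the others equal $-1$. The second sweep changes the first $n-k$ coordinates of $x_2$ from $y_{k-1}$ to $y_k$. Thus
\[
y_k=\kappa(-1)^k(u_{k-1}+1),\qquad u_k=u_{k-1}+\kappa(-1)^k(y_k-y_{k-1}).
\]
It follows that $u_1=\kappa^2$ and $u_k=u_{k-1}+\kappa^2(u_{k-1}+u_{k-2}+2)$ for $k\ge2$. Hence $u_{n-1}\ge(2n-3)\kappa^2$.

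Finally, sweep block~1 to level $n$, which makes its output zero, and then sweep block~2 to level $n$. The state is now $x_1=(u_{n-1},\dots,u_{n-1})$, $x_2=0$. So the product of all these sweeps has the eigenvalue $-u_{n-1}$. If $\kappa^2>1/(2n-3)$, the corresponding product of runs has spectral radius larger than one for all large $a$. Lemma~\ref{lem:fast} and \eqref{ladderH} give $\gamma_n(0)\le1/(2n-3)$.

\subsection{Proof of item 3 of Theorem~\ref{thm:margins}}

\emph{Lower bound.} If $\gamma<1/(2n)^2$, then $\|g_1\|_1\|g_2\|_1<1$ by Lemma~\ref{lem:block}(i). Choose $\eta>0$ such that both $A_i+\eta I$ are Hurwitz and the numbers $m_i=\int_0^\infty e^{\eta t}\|g_i(t)\|\,dt$ satisfy $m_1m_2<1$. Formula \eqref{clock} holds with $\delta_iy_j$ as input, and $\theta_i(t)-\theta_i(r)\ge t-r$ for $t\ge r$. Hence $Y_i=\sup_{0\le t\le T}e^{\eta t}|y_i(t)|$ satisfies $Y_i\le c|X(0)|+m_iY_j$. The outputs, and then the states, are thus bounded by a constant times $e^{-\eta t}|X(0)|$.

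\emph{Upper bound.} We match signs, as in the converse of the peak-to-peak small-gain theorem \cite{DO}. Take both blocks equal to \eqref{ladder} with $p_l=(-1)^l$ for $1\le l\le n$, and denote this block by $(A,B,C)$. As $a\to\infty$, we have $S(a^{k+1/2})\to\kappa p_k$ for $1\le k\le n$. If $\kappa>1/(2n-1)$, it follows that $\|g\|_1=\TV(S)>1$ for all large $a$.

Run block $i$ for a time $T$ with $\delta_i(t)=\sign g(T-t)$, away from the finitely many zeros of $g$. As $T\to\infty$, this run tends to the map that replaces $x_i$ by $b\,Cx_j$, where
\[
b=\int_0^\infty e^{tA}B\sign g(t)\,dt,\qquad Cb=\|g\|_1 .
\]
The product of the two limit maps has the eigenvalue $\|g\|_1^2>1$. Lemma~\ref{lem:fast}, applied with $T$ large, and \eqref{ladderH} give $\gamma_n^\pm\le1/(2n-1)^2$.

\section{Numerical example}\label{sec:ex}

A block of order one satisfies $\|g\|_1=\|G\|_\infty$. By Theorem~\ref{thm:jump} and \eqref{trivial}, a loop gain smaller than one therefore guarantees stability when $X\in\R^2$. This already fails in $\R^3$. Consider
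\[
\e_1\dot\xi_1=-\xi_1+x_2,\qquad \e_1\dot\xi_2=\xi_1-\xi_2,\qquad \e_2\dot x_2=-x_2+\tfrac45(\xi_1-2\xi_2).
\]
Here $G_1(s)=(s-1)/(s+1)^2$ and $G_2(s)=4/(5s+5)$. The loop gain is $4/5$, so the system is stable for all constant $\e_1,\e_2>0$. The step response of the first block is $S(t)=(1+2t)e^{-t}-1$.

Start from $(\xi_1,\xi_2,x_2)=(1,1,-4/5)$ and run block~1 for time $1/2$. Its output becomes $-1-\frac95S(1/2)$. Then run block~2, block~1 and block~2 again, each for a time $T$. As $T\to\infty$, the state tends to $\mu\,(1,1,-4/5)$, where
\[
\mu=-\tfrac45\Big(1+\tfrac95\big(2e^{-1/2}-1\big)\Big)\approx-1.107 .
\]
By Lemma~\ref{lem:fast}, $\Sigma^\e_0$ is EU for all sufficiently small $\e$.

\section{Conclusion}

For two stable time-invariant blocks of order at most $n$ and no state jumps, exchanging the slow and fast roles lowers the $H_\infty$ small-gain margin from one to the order $1/n$. A fixed dwell time raises it to the order $1/\log^2n$, and switching signs in the couplings lower it to the order $1/n^2$. Two questions are left open. The first is whether $n\gamma_n(0)$ converges, and to what. The second concerns blocks of very different orders $n_1,n_2$. Theorem~\ref{thm:jump} shows that a loop gain below $1/(K^2\sqrt{n_1n_2})$ suffices, but our examples match this bound only when the two orders are comparable.

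\section{Appendix: oscillation of the output after the input is frozen}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
We split $G$ into frequency bands and bound each band in two ways: through first-order filters, and through its $L^2$ gain.

\emph{Step 1: the bands.} For $a>0$, let
\[
L_a(s)=\frac a{a-s}\big(G(s)-G(a)\big)=C\,a(aI-A)^{-1}(sI-A)^{-1}B .
\]
The first expression, on the imaginary axis, shows that $\|L_a\|_\infty\le2$. The second shows that the impulse response of $L_a$ tends in $L^1$ to $g$ as $a\to\infty$ and to $0$ as $a\to0$. For $i\in\mathbb Z$, set $G^{(i)}=L_{2^{i+1}}-L_{2^i}$. Then
\begin{equation}\label{bands}
\|G^{(i)}\|_\infty\le4,\qquad \beta_Q(G,u)\le\sum_{i\in\mathbb Z}\beta_Q(G^{(i)},u).
\end{equation}
The operation $G\mapsto L_a$ multiplies $F_z$ by $a/(a+z)$. With $w$ as in Lemma~\ref{lem:block}(ii), we therefore have
\begin{equation}\label{chi}
G^{(i)}=\int_{\mathbb C_+}\chi_i(z)F_z\,w(z),\qquad
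|\chi_i(z)|=\frac{2^i|z|}{|2^{i+1}+z|\,|2^i+z|}\le\langle2^{-i}|z|\rangle .
\end{equation}
Define $\nu_i=\int_{\mathbb C_+}\langle2^{-i}|z|\rangle^{1/2}\|w(z)\|$, so that $\sum_i\nu_i\lesssim\nu$. For $i,k\in\mathbb Z$, let $b_{i,k}$ be the sequence of the numbers $\beta_Q(G^{(i)},u)$ over the dyadic intervals $Q$ of length $h=2^{k-i}$.

\emph{Step 2: first-order filters.} Let $v$ be a step signal with finitely many jumps, and set $f=F_zv$ and $\xi=\re z$. Then $|f|_\infty\le|v|_\infty$ and $\dot f=-zf+\xi v$. The right derivative of $f$ thus satisfies
\begin{equation}\label{filter}
|\dot f|_\infty\le2|z|\,|v|_\infty,\qquad
\dot f(t)=\xi\sum_{r\le t}e^{-z(t-r)}\Delta v(r),\qquad
\int_\R|\dot f|\le\TV(v).
\end{equation}
Take $v=u$. After time $r_Q$, the derivative of $F_zu^{r_Q}$ is $e^{-z(t-r_Q)}\dot f(r_Q)$. Hence
\[
\beta_Q(F_z,u)\le|\dot f(r_Q)|\,e^{-\xi h}\min(h,2/|z|).
\]
The points $r_Q$ with $|Q|=h$ form a lattice of step $h$. By \eqref{filter},
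\[
e^{-\xi h}\sum_{|Q|=h}|\dot f(r_Q)|\le\frac{\xi\TV(u)}{e^{\xi h}-1}\le\frac{2N}h .
\]
It follows that $\beta_Q(F_z,u)\lesssim\min(|z|h,1)$ and $\sum_{|Q|=h}\beta_Q(F_z,u)\lesssim N\min(1,1/(|z|h))$. Multiplying the two bounds gives $\sum_{|Q|=h}\beta_Q(F_z,u)^2\lesssim N\langle|z|h\rangle$. We now integrate in $z$ by \eqref{chi}, using $\langle2^{-i}|z|\rangle\langle|z|h\rangle\le2^{-|k|}$, and obtain
\begin{equation}\label{first}
|b_{i,k}|_{\ell^\infty}\lesssim\nu_i,\qquad |b_{i,k}|_{\ell^2}\lesssim\nu_i\,2^{-|k|/2}\sqrt N .
\end{equation}

\emph{Step 3: the $L^2$ gain.} Let $v$ be a step signal with finitely many jumps and $|v|_\infty\le2$, and let now $f=G^{(i)}v$. Put $m=|k|+\lceil2\log_2(1+\nu_i)\rceil$. We claim that
\begin{equation}\label{chain}
\Big(\sum_{|Q|=h}(\osc_Qf)^2\Big)^{1/2}\lesssim(1+m)\sqrt{\TV(v)} .
\end{equation}
Let $\delta=2^{-m}h$, and let $I$ range over dyadic intervals. By \eqref{filter}, $\sum_{|I|=\delta}(\osc_IF_zv)^2\le4|z|\delta\TV(v)$. Since $\langle x\rangle x^{1/2}\le\langle x\rangle^{1/2}$, integration in $z$ gives
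\begin{equation}\label{fine}
\Big(\sum_{|I|=\delta}(\osc_If)^2\Big)^{1/2}\le2\nu_i\sqrt{2^i\delta\TV(v)}\le2\sqrt{\TV(v)} .
\end{equation}
Denote by $I^\pm$ the halves of $I$. For every $\eta\in2^{\mathbb Z}$, the Cauchy--Schwarz inequality and \eqref{bands} give
\begin{equation}\label{haar}
\sum_{|I|=2\eta}|f_{I^+}-f_{I^-}|^2\le\frac1\eta\int_\R|f(t+\eta)-f(t)|^2dt
\le\frac{16}\eta\int_\R|v(t+\eta)-v(t)|^2dt\le64\TV(v).
\end{equation}
For $t\in Q$, let $Q=I_0\supset\dots\supset I_m$ be the successive dyadic halves containing $t$. Then
\[
|f(t)-f_Q|\le\osc_{I_m}f+\sum_{l=0}^{m-1}|f_{I_l^+}-f_{I_l^-}| .
\]
Bound each term by the $\ell^2$ norm of the analogous terms over all subintervals of $Q$ of the same length. The resulting bound does not depend on $t$. Taking the $\ell^2$ norm in $Q$ and using \eqref{fine} and \eqref{haar} proves \eqref{chain}.

Set $v^{(Q)}=u^{\sup Q}-u^{r_Q}$. By causality, $G^{(i)}u^{r_Q}=G^{(i)}u-G^{(i)}v^{(Q)}$ on $Q$. Moreover, $\sum_{|Q|=h}\TV(v^{(Q)})\le4N$. Applying \eqref{chain} to $u$ and to each $v^{(Q)}$, we get
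\begin{equation}\label{second}
|b_{i,k}|_{\ell^2}\lesssim\big(1+|k|+\log(1+\nu_i)\big)\sqrt N .
\end{equation}

\emph{Step 4: summation.} We claim that
\[
|b_{i,k}|_{\ell^{5/2}}^{5/2}\le|b_{i,k}|_{\ell^\infty}^{1/2}\,|b_{i,k}|_{\ell^2}^2\lesssim\nu_i\,2^{-|k|/16}N .
\]
If $\nu_i\le1$, this follows from \eqref{first}. If $\nu_i>1$, estimate $|b_{i,k}|_{\ell^2}^{1/4}$ by \eqref{first} and $|b_{i,k}|_{\ell^2}^{7/4}$ by \eqref{second}. The middle expression is then at most a constant times
\[
\nu_i^{3/4}\,2^{-|k|/8}\big(1+|k|+\log(1+\nu_i)\big)^{7/4}N,
\]
which gives the claim. For fixed $k$, each dyadic interval occurs in exactly one of the sequences $b_{i,k}$. By \eqref{bands} and Minkowski's inequality in $k$,
\[
\Big(\sum_Q\beta_Q(G,u)^{5/2}\Big)^{2/5}\le\sum_{k\in\mathbb Z}\Big(\sum_{i\in\mathbb Z}|b_{i,k}|_{\ell^{5/2}}^{5/2}\Big)^{2/5}\lesssim(\nu N)^{2/5}.\qedhere
\]
\end{proof}

\end{document}
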